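\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
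\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\One}{\boldsymbol{1}}
\newcommand{\cA}{\boldsymbol{\mathcal{A}}}
\newcommand{\cW}{\boldsymbol{\mathcal{W}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\expec}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bdiag}{bdiag}

\begin{document}

\title{The Price of Local Preconditioning in\\ Diffusion Learning of Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion LMS estimation of a graph filter of order $M$ can be accelerated by a preconditioner that each node computes from its neighborhood. We determine how much such designs can achieve for symmetric shifts, bounded white inputs and equal noise variances, in the small step-size limit. The loss of a design is its learning time at a given steady-state error, divided by that of the best preconditioner chosen with full knowledge of the graph. We consider deterministic rules that compute diagonal gains and combination weights from unlabeled $r$-hop neighborhoods and one global advice symbol with $K$ possible values. For $N$ nodes, $M\le r\le N^{1/5}$ and shift norm $\rho>1$, we prove that the optimal worst-case loss is of order $1+K^{-1}\min\{M,\ln N/\ln\rho\}\min\{1,\ln\rho\}$. Without advice, it tends to exactly $M$ as $N$ and then $\rho$ grow, so that no such rule improves on using no preconditioner. For $\rho\le1$, in contrast, we construct a local preconditioner whose loss is at most $2$ on every graph. On this class, the preconditioner of Hua \emph{et al.} has worst-case loss at least $M-1$ for each fixed regularization parameter, even with optimal step-sizes and combination weights.
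\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{raph} filters describe how a signal spreads over a network through a polynomial in a shift operator, such as an adjacency or Laplacian matrix~\cite{sandryhaila,isufi}. When data arrive as a stream, the nodes can learn the coefficients of this polynomial with diffusion strategies, which alternate a stochastic-gradient step and an average over neighbors~\cite{sayed,nassif}.

Successive powers of the shift may carry very different amounts of energy, so some coefficients are learned much more slowly than others. Hua, Nassif, Richard, Wang and Sayed~\cite{hua} proposed the preconditioned diffusion LMS (PLMS) algorithm to correct this. Each node divides the update of each filter tap by the regularized energy that it receives on that tap. The preconditioner is diagonal, and it is computed once from the edge weights near the node. Simulations in~\cite{hua} show faster convergence at the same steady-state mean-square deviation (MSD). We ask how good a preconditioner with these two properties can be.

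\textit{Related works:} Graph diffusion LMS was introduced in~\cite{nassif}, and its Newton-type, least-squares and nonlinear variants are reviewed in~\cite{isufi}. The analysis in~\cite{hua} gives the learning curve for a prescribed preconditioner. Small step-size MSD expressions for diffusion networks, and the optimization of scalar combination weights, can be found in~\cite{zhao,chen}. For a single filter, LMS and LMS-Newton have long been compared at equal steady-state error, with the area under the transient learning curve as a measure of speed~\cite{widrow}. In federated learning, mismatched local preconditioners are known to bias the solution when clients have different objectives~\cite{wang}. Recent methods counter this by sharing a global preconditioner~\cite{fedpac,fedmix}. Our nodes have a common minimizer, so there is no such bias, and the issue is statistical efficiency. We are not aware of earlier lower bounds for locally computed preconditioners of graph filters, or of a local design that is within a constant factor of the optimum.

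Our formulation borrows two ideas. Worst-case ratios between designs with local and with global model information were studied for linear quadratic control in~\cite{langbort}. Unlabeled local views and global advice are standard notions in distributed computing~\cite{angluin,fraigniaud}.

\textit{Contributions:} We work with symmetric shifts, bounded inputs and equal noise variances, and we let the step-size tend to zero on each fixed graph. Inputs are white unless otherwise stated. The \emph{loss} of a design is the factor by which its learning time exceeds the smallest one that any constant gain matrices achieve at the same MSD.

Our main result is a lower bound for all deterministic rules that compute diagonal gains and combination weights from unlabeled $r$-hop neighborhoods. The nodes may know the filter order $M$, the network size $N$ and the shift norm $\rho$. They may also receive a common advice symbol with $K$ possible values. Set $Q\triangleq0$ for $\rho\le1$, and
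\begin{equation}\label{eq:Q}
Q\triangleq\min\Big\{M,\frac{\ln N}{\ln\rho}\Big\}\min\{1,\ln\rho\}\quad\text{for }\rho>1.
\end{equation}
For $M\le r\le N^{1/5}$, every such rule has worst-case loss $\Omega(1+Q/K)$, and an explicit rule attains this order. Without advice, the optimal loss tends to $M$ as $N$ and then $\rho$ grow. This is the worst-case loss of plain diffusion LMS.

For the normalized shifts used in practice, however, PLMS can be improved substantially. Table~\ref{tab} gives our results for $\rho\le1$. The new \emph{midpoint} preconditioner uses the same local information as PLMS and has the same cost per iteration. A variant keeps a loss independent of $M$ and $N$ under weakly correlated inputs.

\begin{table}[t]
\renewcommand{\arraystretch}{1.25}
\caption{Worst-case loss for white input and symmetric $\bS$, $\|\bS\|\le1$.}
\label{tab}
\centering
\begin{tabular}{lc}
\hline
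Design & Loss\\
\hline
PLMS, $\epsilon=0$, common step-size, uniform weights & $\ge e^{\Omega(M)}$\\
PLMS, any fixed $\epsilon$, optimal step-sizes and weights & $\ge M-1$\\
Diffusion LMS, doubly stochastic weights & $M$\\
Best graph-independent diagonal gain, same weights & $\sum_{j=1}^M1/j$\\
Midpoint preconditioner, same weights & $\le2$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:problem} defines the loss, and Section~\ref{sec:local} describes local rules and the new preconditioners. The matching bounds are proved in Section~\ref{sec:analysis}. Section~\ref{sec:colored} treats correlated inputs, and Section~\ref{sec:examples} gives the examples behind Table~\ref{tab}.

\medskip
\noindent\textbf{Notations:} Vectors and matrices are written in bold. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand for the Euclidean or spectral norm and the Frobenius norm, and $\|\cdot\|_{b,\infty}$ for the matrix norm induced by the block maximum norm. We write $\be_k$ for the $k$-th coordinate vector, $\One$ for the all-ones vector, and $\otimes$ for the Kronecker product. Taps are indexed by $m=0,\dots,M-1$, with $M\ge2$.

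\section{Problem Formulation and Centralized Benchmark}\label{sec:problem}

\subsection{Data model and diffusion strategy}
Take a connected undirected graph on $N$ nodes, and let $\N_k$ consist of node $k$ and its neighbors. The shift $\bS$ is a real symmetric matrix with no zero row and with $s_{k\ell}=0$ for $\ell\notin\N_k$. We write $\rho=\|\bS\|$. As in~\cite{nassif,hua}, the output signal is
\begin{equation}
\by(i)=\sum_{m=0}^{M-1}h^o_m\bS^m\bx(i-m)+\bv(i).
\end{equation}
Thus $y_k(i)=\bz_k^\top(i)\bh^o+v_k(i)$, where the $m$-th entry of $\bz_k(i)$ is $[\bS^m\bx(i-m)]_k$. Let $\bR_k\triangleq\expec\,\bz_k(i)\bz_k^\top(i)$ and $\bR\triangleq\sum_k\bR_k$.

\begin{assumption}[Data]\label{as:data}
The input $\bx(i)$ is bounded, zero-mean and stationary, with $\bR\succ0$. For some finite $i_0$, its past up to any time $i$ is independent of its future after time $i+i_0$. The noise $\bv(i)$ is i.i.d., zero-mean and independent of the input, with covariance $\sigma_v^2\bI\succ0$.
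\end{assumption}

The input is called \emph{white} if it is also i.i.d.\ with covariance $\bI$. In that case $\bR_k=\bP_k\triangleq\diag\{P_k(m)\}_m$ and $\bR=\diag\{F(m)\}_m$, where
\begin{equation}
P_k(m)\triangleq\|\bS^m\be_k\|^2,\qquad F(m)\triangleq\sum_kP_k(m)=\tr\bS^{2m}.
\end{equation}
We study the strategy
\begin{subequations}\label{eq:alg}
\begin{align}
\bpsi_k(i+1)&=\bh_k(i)+\mu\bD_k\bz_k(i)\big[y_k(i)-\bz_k^\top(i)\bh_k(i)\big],\\
\bh_k(i+1)&=\sum_{\ell\in\N_k}a_{\ell k}\bpsi_\ell(i+1).
\end{align}
\end{subequations}
The weights $a_{\ell k}$, $\ell\in\N_k$, are positive and sum to one. The matrix $\bA=[a_{\ell k}]$ is therefore primitive, with a positive Perron vector $\bp$ satisfying $\bA\bp=\bp$ and $\One^\top\bp=1$. Node-dependent step-sizes are absorbed into the constant matrices $\bD_k$. Diffusion LMS has $\bD_k=\bI$, and PLMS has $\bD_k=(\epsilon\bI+\bP_k)^{-1}$ with $\epsilon\ge0$.

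\subsection{Learning time and steady-state error}
Let $\tilde\bh(i)\triangleq\col\{\bh^o-\bh_k(i)\}_k$. The steady-state MSD is $\zeta\triangleq\lim_i\frac1N\expec\|\tilde\bh(i)\|^2$. The \emph{learning time} is the largest area under the transient learning curve:
\begin{equation}
\tau\triangleq\max_{\|\bu\|=1}\ \sum_{i\ge0}\frac1N\expec\|\tilde\bh(i)\|^2\ \Big|_{\bv\equiv0,\ \tilde\bh(0)=\One\otimes\bu}.
\end{equation}
Define the effective gains $\bC_k\triangleq p_k\bD_k$ and
\begin{equation}
\bH\triangleq\sum_k\bC_k\bR_k,\qquad \bG\triangleq\sum_k\bC_k\bR_k\bC_k^\top.
\end{equation}
We call $\bH$ stable if its eigenvalues have positive real parts. We then set $\bY\triangleq2\int_0^\infty e^{-\bH^\top t}e^{-\bH t}dt$, so that $\bH^\top\bY+\bY\bH=2\bI$.

The next lemma is of a familiar type~\cite{chen} and follows from classical averaging~\cite{benveniste}. We give a proof because successive regressors are dependent here.

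\begin{lemma}[Small step-size limit]\label{lem:limit}
Let Assumption~\ref{as:data} hold and $\bH$ be stable. Then $\tau$ and $\zeta$ are finite for small $\mu$, and
\begin{equation}
\lim_{\mu\to0}\mu\tau=\frac{\|\bY\|}{2},\qquad \lim_{\mu\to0}\frac{\zeta}{\mu}=\frac{\sigma_v^2}{2}\tr(\bY\bG).
\end{equation}
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $\mu$. Put $\cA=\bA\otimes\bI$ and $\cW(i)=\cA^\top\bdiag\{\bD_k\bz_k(i)\bz_k^\top(i)\}$. Then
\[
\tilde\bh(i+1)=(\cA^\top-\mu\cW(i))\tilde\bh(i)-\mu\cA^\top\col\{\bD_k\bz_k(i)v_k(i)\}.
\]
Let $\bPhi_i$ be the product of the first $i$ transition matrices. Since $\|\cA^\top\|_{b,\infty}=1$, any product of $i$ of them has norm at most $e^{O(\mu i)}$. Also, $(\cA^\top)^j$ tends geometrically to $\bPi=\One\bp^\top\otimes\bI$.

A product of $n$ consecutive factors, with $\mu^{-1/3}\le n\le3\mu^{-1/3}$, has the form
\[
(\cA^\top)^n-\mu\sum_{j=0}^{n-1}(\cA^\top)^{n-1-j}\cW(i+j)(\cA^\top)^j+O(\mu^2n^2).
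\]
Replacing the powers of $\cA^\top$ by $\bPi$ changes it by $O(\mu)$. Replacing each $\cW$ by its mean then changes it by $O(\mu\sqrt n)$ in $L^2$, since the dependence has finite range. As $\bPi(\expec\cW)\bPi=\One\bp^\top\otimes\bH$, the product equals $\One\bp^\top\otimes e^{-\mu n\bH}$ up to $o(\mu n)$ in $L^2$. Telescoping over such blocks gives, for each $t>0$,
\begin{equation}\label{eq:avg}
\bPhi_{\lfloor t/\mu\rfloor}\to\One\bp^\top\otimes e^{-\bH t}\quad\text{in }L^2.
\end{equation}

Choose $t_0$ with $\|e^{-\bH t_0}\|\le\frac12$. For small $\mu$, \eqref{eq:avg} gives $\expec\|\bPhi_{\lfloor t_0/\mu\rfloor}\|_{b,\infty}^2\le\frac12$. Products over intervals of this length are independent if they are separated by gaps of length $M+i_0$, and each gap contributes a factor $1+O(\mu)$. Hence $\expec\|\bPhi_i\|^2=O(e^{-\eta\mu i})$ for some $\eta>0$.

Given the input, noise terms at different times or nodes are uncorrelated. By stationarity,
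\[
\zeta=\frac{\mu^2\sigma_v^2}{N}\sum_{i\ge0}\expec\big\|\bPhi_i\cA^\top\bdiag\{\bD_k\bz_k(-1)\}\big\|_F^2 .
\]
By~\eqref{eq:avg}, the term with $i=\lfloor t/\mu\rfloor$ tends to $N\tr(e^{-\bH t}\bG e^{-\bH^\top t})$. Similarly, $\tau$ is the norm of $\frac1N\sum_i\expec(\One\otimes\bI)^\top\bPhi_i^\top\bPhi_i(\One\otimes\bI)$, whose corresponding summand tends to $Ne^{-\bH^\top t}e^{-\bH t}$. Dominated convergence yields both limits.
\end{proof}

The same proof applies with the matrices $\bz_k\bz_k^\top$ replaced by their means. Our results therefore also hold for the theoretical MSD model of~\cite{hua}, which involves only second-order moments.

\subsection{Centralized benchmark}
By Lemma~\ref{lem:limit}, the learning time at a prescribed small MSD is proportional to $\|\bY\|\tr(\bY\bG)$. We define the \emph{loss} by
\begin{equation}\label{eq:loss}
\cL\triangleq\frac{\|\bY\|\tr(\bY\bG)}{\tr\bR^{-1}},
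\end{equation}
with $\cL=\infty$ if $\bH$ is not stable. It does not change when all $\bC_k$ are multiplied by the same positive number, and we rescale freely. The denominator is explained by the following version of the classical optimality of the Newton gain~\cite{widrow,benveniste}.

\begin{lemma}[Benchmark]\label{lem:bench}
Under Assumption~\ref{as:data}, every choice of $\bA$ and of matrices $\bD_k$, diagonal or not, has $\cL\ge1$. Equality holds for $\bC_k=\bR^{-1}$. Diffusion LMS with doubly stochastic $\bA$ has $\cL\le M$.
\end{lemma}
\begin{proof}
Expanding $\sum_k(\bC_k-\bH\bR^{-1})\bR_k(\bC_k-\bH\bR^{-1})^\top\succeq0$ gives $\bG\succeq\bH\bR^{-1}\bH^\top$. The Lyapunov equation says that $\bY\bH=\bI+\bOm$ with $\bOm$ skew-symmetric. Since $\tr(\bOm\bR^{-1})=0$,
\begin{align*}
\|\bY\|\tr(\bY\bG)&\ge\tr(\bY\bG\bY)\\
&\ge\tr\big((\bI+\bOm)\bR^{-1}(\bI+\bOm)^\top\big)\ge\tr\bR^{-1}.
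\end{align*}
For $\bC_k=\bR^{-1}$ we have $\bY=\bI$ and $\bG=\bR^{-1}$. For $\bC_k=\bI$ we have $\bY=\bR^{-1}$ and $\bG=\bR$, so $\cL=M\|\bR^{-1}\|/\tr\bR^{-1}\le M$.
\end{proof}

At equal MSD, preconditioning can thus gain at most a factor $M$, however large the eigenvalue spread. The question is how much of this factor is available locally.

\section{Local Preconditioning Strategies}\label{sec:local}
From now on, except in Section~\ref{sec:colored}, the input is white and $\bC_k=\diag\{C_k(m)\}_m$ has positive entries. The matrices $\bH$ and $\bG$ are then diagonal, with entries
\begin{equation}
H_m=\sum_kC_k(m)P_k(m),\quad G_m=\sum_kC_k(m)^2P_k(m).
\end{equation}
The learning time is asymptotically the slowest time constant, $1/(2\mu\min_mH_m)$, and~\eqref{eq:loss} becomes
\begin{equation}\label{eq:diag}
\cL=\frac{\sum_mG_m/H_m}{T\min_mH_m},\qquad T\triangleq\sum_m\frac1{F(m)}.
\end{equation}

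\subsection{Local rules}
The \emph{view} of node $k$ is the subgraph induced by the nodes within $r$ hops of $k$. It is rooted at $k$ and carries the entries of $\bS$, but no node labels.

\begin{definition}[Local rule]\label{def:local}
Fix $M,N,\rho,r$ and $K$. An advice symbol in $\{1,\dots,K\}$ is computed from the whole graph and shift, and is given to all nodes. A local rule is a deterministic map, compatible with isomorphisms of views, that takes this symbol and the view of node $k$ and returns a positive diagonal matrix $\bD_k$ and the weights $\{a_{\ell k}\}_{\ell\in\N_k}$.
\end{definition}

The rule may depend on all five parameters, and $K=1$ means no advice. Its worst-case loss is the supremum of $\cL$ over all graphs and shifts as in Section~\ref{sec:problem} with $N$ nodes and $\|\bS\|=\rho$. We denote by $\cL^\star$ the infimum of this quantity over all rules and advice functions.

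For $r\ge M$, the matrix $\bP_k$ is a function of the view. So are the uniform weights $a_{\ell k}=1/|\N_k|$ used in~\cite{hua}, and the doubly stochastic Metropolis weights, given by $a_{\ell k}=1/\max\{|\N_k|,|\N_\ell|\}$ for neighbors $\ell\ne k$. With either choice, PLMS is a local rule.

\subsection{Pivot preconditioners}
Since $\bS$ is symmetric, $P_k(m)=\langle\bS^{m-j}\be_k,\bS^{m+j}\be_k\rangle$ for $0\le j\le m$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:logconv}
P_k(m)^2\le P_k(m-j)P_k(m+j),
\end{equation}
and likewise for $F$. As $P_k(0)=1$ and $P_k(1)>0$, all these numbers are positive. We also obtain
\begin{equation}\label{eq:mono}
F(m+j)/F(m)\ \text{is nondecreasing in }m.
\end{equation}
Finally, $P_k(m+1)\le\rho^2P_k(m)$ and $F(m)\ge\rho^{2m}$.

Assign to each tap an integer \emph{pivot} $\pi(m)$ such that $2\pi(m)-m$ is also a tap index. Take $\bA$ doubly stochastic and
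\begin{equation}\label{eq:pivot}
\bD_k=\diag\Big\{\frac{P_k(\pi(m))}{P_k(m)}\Big\}_m .
\end{equation}
Diffusion LMS is the case $\pi(m)=m$. Unregularized PLMS would be the case $\pi(m)=0$, which violates the condition on $2\pi(m)-m$. Let $m^\star$ be a \emph{weakest tap}, that is, a minimizer of $F$ on $\{0,\dots,M-1\}$, and put
\begin{equation}
J\triangleq\sum_m\frac{F(m^\star)}{F(m)}\ge1,\qquad \xi_m\triangleq\frac{F(2\pi(m)-m)}{F(\pi(m))}.
\end{equation}

\begin{lemma}[Loss of a pivot preconditioner]\label{lem:pivot}
For white input, design~\eqref{eq:pivot} satisfies $\cL\le J^{-1}\sum_m\xi_m$.
\end{lemma}
\begin{proof}
We may take $\bC_k=\bD_k$. Then $H_m=F(\pi(m))\ge F(m^\star)$, and~\eqref{eq:logconv} gives
\[
G_m=\sum_k\frac{P_k(\pi(m))^2}{P_k(m)}\le F(2\pi(m)-m).
\]
Substitute these bounds in~\eqref{eq:diag}.
\end{proof}

\section{Performance Analysis}\label{sec:analysis}

\subsection{Upper bounds}
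We first place each pivot halfway between its tap and the weakest tap. For the usual shifts, the weakest tap is known in advance.

\begin{theorem}[Midpoint preconditioner]\label{th:mid}
Let the input be white and $\bA$ doubly stochastic. If $\rho\le1$, then
\begin{equation}\label{eq:mid}
\bD_k=\diag\Big\{\frac{P_k(\lfloor(m+M-1)/2\rfloor)}{P_k(m)}\Big\}_m
\end{equation}
has $\cL\le2$. If $\tr\bS^2\ge N$, then design~\eqref{eq:pivot} with $\pi(m)=\lceil m/2\rceil$ has $\cL\le2$.
\end{theorem}
\begin{proof}
If $\rho\le1$, then $F$ is nonincreasing and we take $m^\star=M-1$. With $j=\lfloor(m^\star-m)/2\rfloor$, property~\eqref{eq:mono} gives
\[
\xi_m=\frac{F(m+2j)}{F(m+j)}\le\frac{F(m^\star)}{F(m^\star-j)}.
\]
Each $j$ occurs at most twice, so $\sum_m\xi_m\le2J$.

If $\tr\bS^2\ge N$, then $F(1)\ge F(0)$, so $F$ is nondecreasing by~\eqref{eq:mono} and we take $m^\star=0$. With $j=\lfloor m/2\rfloor$ we get $\xi_m=F(m-2j)/F(m-j)\le F(0)/F(j)$. Again $\sum_m\xi_m\le2J$, and Lemma~\ref{lem:pivot} applies.
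\end{proof}

The first case covers adjacency matrices scaled to have norm at most one. The second covers normalized Laplacians, and the adjacency and Laplacian matrices of unweighted graphs. For general weighted shifts the weakest tap can be anywhere, and we use the advice to locate it approximately.

\begin{theorem}[Achievable loss]\label{th:upper}
For white input and $r\ge M$, we have $\cL^\star\le15(1+Q/K)$. If $K\ge M$, then $\cL^\star\le3$.
\end{theorem}
\begin{proof}
Use Metropolis weights. By Theorem~\ref{th:mid}, we may assume that $\rho>1$. Since $\rho^{2m^\star}\le F(m^\star)\le F(0)=N$, we have
\[
m^\star\le\bar m\triangleq\min\{M-1,\lfloor\ln N/(2\ln\rho)\rfloor\}.
\]
Split $\{0,\dots,\bar m\}$ into at most $K$ intervals of at most $1+\bar m/K$ taps each. The advice names the interval $\cI=\{n_1,\dots,n_2\}$ that contains $m^\star$. Let $w=\lfloor1/(2\ln\rho)\rfloor$, so that $\rho^{2w}\le e$ and $|\cI|/(w+1)\le1+2Q/K$. Choose
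\[
\pi(m)=\begin{cases}
m+\lfloor(n_1-m)/2\rfloor,&m<n_1,\\
m+\min\{w,\lfloor(n_2-m)/2\rfloor\},&m\in\cI,\\
m-\lfloor(m-n_2)/2\rfloor,&m>n_2,
\end{cases}
\]
and write $j=|\pi(m)-m|$.

By~\eqref{eq:mono}, $\xi_m\le F(m^\star)/F(m^\star-j)$ for $m<n_1$, and $\xi_m\le F(m^\star)/F(m^\star+j)$ for $m>n_2$. On each side, $j=0$ occurs at most once and every other value at most twice. Hence $\sum_{m\notin\cI}\xi_m\le2J$. If $K\ge M$, we can take $\cI=\{m^\star\}$, where $\xi_{m^\star}=1$. This gives $\cL\le3$.

For $m\in\cI$, \eqref{eq:mono} gives $\xi_m\le u_j\triangleq F(n_2)/F(n_2-j)$. Let $\bar\jmath\le w$ be the largest $j$ that occurs in $\cI$, and let $\Sigma=\sum_{j=0}^{\bar\jmath}u_j$. Each $j<w$ occurs at most twice. If $\bar\jmath=w$, then $u_w\le\rho^{2(w-j)}u_j\le eu_j$ for all $j\le w$, so that $u_w\le e\Sigma/(w+1)$. Therefore
\[
\sum_{m\in\cI}\xi_m\le\Big(2+\frac{e|\cI|}{w+1}\Big)\Sigma .
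\]
We claim that $\Sigma\le eJ$. If $n_2-m^\star\le w$, this follows from $F(n_2)\le eF(m^\star)$. Otherwise $m^\star+w$ is a tap index, and
\[
J\ge\sum_{j=0}^w\rho^{-2j}=\rho^{-2w}\sum_{j=0}^w\rho^{2j}\ge\Sigma/e .
\]
Lemma~\ref{lem:pivot} now gives $\cL\le2+2e+e^2(1+2Q/K)\le15(1+Q/K)$.
\end{proof}

\subsection{Paths with a hidden weakest tap}
Let $\rho>1$, $0<s\le2\ln\rho$ and $r\ge M$. Take a path on $N$ nodes with a marked junction node. Give weight $e^{-s/2}/2$ to the edges on its left and weight $e^{s/2}/2$ to those on its right, and let $\bS$ be the weighted adjacency matrix. Its row sums are at most $\rho$. Increase the weight of the rightmost edge until $\|\bS\|=\rho$, which is possible by continuity.

Call a node \emph{exceptional} if it lies within $r+1$ hops of the junction or of an endpoint. The other nodes form a left bulk of $N_\alpha\ge1$ nodes and a right bulk of $N_\beta\ge1$ nodes. Any such sizes with $N_\alpha+N_\beta=N-(4r+7)$ can be obtained by moving the junction. Counting closed walks shows that $P_k(m)=c_me^{-sm}$ in the left bulk and $P_k(m)=c_me^{sm}$ in the right bulk, where $c_m=\binom{2m}{m}4^{-m}$. We shall use
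\begin{equation}\label{eq:cm}
\frac{c_m}{c_{m+1}}=1+\frac1{2m+1}.
\end{equation}
It implies that $c_m$ decreases, that $mc_m$ increases, and that $c_m\ge1/(2M)$ for every tap.

Low taps receive their energy mainly from the left bulk, and high taps from the right bulk. The position of the weakest tap depends on $N_\beta/N_\alpha$, which no bulk node can see. The next lemma shows that neither the combination weights nor the exceptional nodes can make up for this. Superscripts $\mathrm b$ and $\mathrm x$ denote sums over bulk and exceptional nodes.

\begin{lemma}[Reduction to two gain sequences]\label{lem:path}
Fix a local rule, an advice symbol and $s$. There are positive numbers $\alpha_m,\beta_m$, independent of $(N_\alpha,N_\beta)$, such that after a common rescaling $C_k(m)=\alpha_m$ in the left bulk and $C_k(m)=\beta_m$ in the right bulk. Moreover,
\begin{equation}\label{eq:exc}
H_m^{\mathrm x}\le H_m\sqrt{8r\rho^{2m}\,\cL\,T}.
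\end{equation}
\end{lemma}
\begin{proof}
The nodes of one bulk have the same view, and it is invariant under reflection. They thus use the same $\bD_k$, and they all give one common weight to each of their two neighbors. On a path, the Perron vector satisfies $p_ka_{k+1,k}=p_{k+1}a_{k,k+1}$, so $p_k$ is constant on each bulk. The ratio of the two constants is determined by the weights chosen near the junction, where the views do not depend on $(N_\alpha,N_\beta)$. This proves the first claim.

By the Cauchy--Schwarz inequality, $(H_m^{\mathrm x})^2\le G_mF^{\mathrm x}(m)$. By~\eqref{eq:diag}, $G_m\le\cL TH_m^2$. Finally, $F^{\mathrm x}(m)\le(4r+7)\rho^{2m}\le8r\rho^{2m}$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Price of locality]\label{th:lower}
There is a universal constant $c>0$ such that, for white input, all $\rho>0$, all $K\ge1$ and $M\le r\le N^{1/5}$,
\begin{equation}
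c\,(1+Q/K)\le\cL^\star\le15\,(1+Q/K).
\end{equation}
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. Let $L$ be the worst-case loss of any local rule. Since $L\ge1$, it suffices to prove $L=\Omega(Q/K)$ when $Q$ exceeds a large universal constant. Then $\rho>1$, and $N$ is large because $Q\le\ln N$. As $Q\le M$, we may also assume that $L\le M$.

\emph{Step 1: the instances.} Set
\begin{gather*}
s=\min\{1,2\ln\rho\},\quad w=\lceil1/s\rceil,\quad g=e^{sw}\in[e,e^2),\\
M'=\min\Big\{M,\frac{\ln N}{40\ln\rho}\Big\},\quad q=\Big\lfloor\frac{M'}{4w}\Big\rfloor .
\end{gather*}
Then $q+1>sM'/8\ge Q/320$, so $q\ge Q/640$. For $m<4qw$ we have $e^{sm}\le\rho^{2m}\le N^{1/20}$.

For each integer $j$ with $2q\le j<3q$, put $n=jw$, and let instance $j$ be the path with $N_\beta=\lceil\frac N2e^{-2sn}\rceil$. Since $N^{-1/10}\le e^{-2sn}\le e^{-4}$, we have $N_\beta\le Ne^{-2sn}$ and $N/2\le N_\alpha\le N$. With $Z=\frac N2e^{-sn}$, the energies of the left and right bulk on tap $m$ are therefore between one and two times
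\begin{equation}\label{eq:energy}
Zc_me^{-s(m-n)}\quad\text{and}\quad Zc_me^{s(m-n)},
\end{equation}
respectively. As $n\ge1/s$, \eqref{eq:cm} gives $c_m\ge c_ne^{-s|m-n|/2}$ for all $m$. Hence $F(m)\ge Zc_ne^{s|m-n|/2}$, and
\begin{equation}\label{eq:T}
T\le\frac{1+4/s}{Zc_n}\le\frac{5w}{Zc_n}\le20M^2N^{-19/20}.
\end{equation}
For $m<4qw$, the quantity under the root in~\eqref{eq:exc} is at most $160M^3rN^{-9/10}\le160N^{-1/10}\le\frac14$. Consequently,
\begin{equation}\label{eq:half}
H_m\le2H_m^{\mathrm b}\qquad(m<4qw).
\end{equation}
Some set $\cJ$ of at least $q/K$ instances receives the same advice. By Lemma~\ref{lem:path}, these instances share the gains $\alpha_m,\beta_m$.

\emph{Step 2: an inequality for each instance.} In instance $j\in\cJ$, call a tap $m<4qw$ \emph{left-led} if $\alpha_me^{-s(m-n)}\ge\beta_me^{s(m-n)}$, and \emph{right-led} otherwise. Let $U_j$ be the sum of $\alpha_m$ over the left-led taps, and $V_j$ the sum of $\beta_m$ over the right-led taps. The set of left-led taps grows with $j$. Thus $U_j$ is nondecreasing and $V_j$ is nonincreasing.

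For a left-led tap, \eqref{eq:energy} and~\eqref{eq:half} give
\[
H_m\le8Zc_m\alpha_me^{-s(m-n)},\qquad G_m\ge Zc_m\alpha_m^2e^{-s(m-n)},
\]
so $G_m/H_m\ge\alpha_m/8$. The analogous bounds hold for right-led taps. By~\eqref{eq:diag}, every tap $m$ then satisfies $(U_j+V_j)/8\le LTH_m$. If $qw\le m<4qw$, then $m\ge n/3$ and so $c_m\le3c_n$. For these taps, \eqref{eq:T} yields
\[
U_j+V_j\le960Lw\times\begin{cases}\alpha_me^{-s(m-n)},&m\text{ left-led},\\ \beta_me^{s(m-n)},&m\text{ right-led}.\end{cases}
\]
Let $\cB_t=\{tw,\dots,tw+w-1\}$. For any integer $d$ with $|d|\le q$, the block $\cB_{j+d}$ lies in this range of taps, and $g^d\le e^{s(m-n)}\le g^{d+1}$ on it. Averaging over the block gives, with $\kappa=960e^2$,
\begin{equation}\label{eq:key}
U_j+V_j\le\kappa L\Big(g^{-d}\!\!\sum_{\substack{m\in\cB_{j+d}\\ \text{left-led}}}\!\!\alpha_m+g^{d}\!\!\sum_{\substack{m\in\cB_{j+d}\\ \text{right-led}}}\!\!\beta_m\Big).
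\end{equation}

\emph{Step 3: counting the instances.} Suppose that $U_j\ge g^{2q}V_j$ for some $j\in\cJ$. Then $U_j>0$, and~\eqref{eq:key} with $d=q$ gives $U_j\le2\kappa Lg^{-q}U_j$. Hence $L\ge g^q/(2\kappa)\ge q/(2\kappa)$, as required. The case $V_j\ge g^{2q}U_j$ is handled with $d=-q$.

Otherwise, $\cJ$ is the union of the classes
\[
\cJ_d=\{j\in\cJ:\ g^{2d}\le U_j/V_j<g^{2d+2}\},\quad -q\le d<q.
\]
Fix a nonempty class, with smallest element $j_0$ and largest element $j_1$. Put $U=U_{j_1}$ and $V=V_{j_0}$. We have $(U_{j_1}/U_{j_0})(V_{j_0}/V_{j_1})<g^2$, and both factors are at least one. Hence $U_j\ge g^{-2}U$ and $V_j\ge g^{-2}V$ throughout the class. Also, $U/V$ lies between $U_{j_0}/V_{j_0}$ and $U_{j_1}/V_{j_1}$, and therefore in $[g^{2d},g^{2d+2})$.

Sum~\eqref{eq:key} over $j\in\cJ_d$, using this same $d$. The blocks $\cB_{j+d}$ are disjoint. A tap that is left-led at $j$ is left-led at $j_1$, and a tap that is right-led at $j$ is right-led at $j_0$. Thus
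\[
|\cJ_d|\le\kappa Lg^2\,\frac{g^{-d}U+g^dV}{U+V}\le\kappa L\,\frac{g^2(g^2+1)}{g^d+g^{-d}}.
\]
Since $e\le g<e^2$, summing over $d$ gives $|\cJ|=O(L)$ with a universal constant. As $|\cJ|\ge Q/(640K)$, the proof is complete.
\end{proof}

For $1<\rho\le e$ and no advice, the price of locality is therefore of order $1+\min\{M\ln\rho,\ln N\}$. Up to constant factors, $b$ bits of advice divide the second term by $2^b$. For large shift norms we can also identify the constant.

\begin{theorem}[Asymptotic minimaxity of diffusion LMS]\label{th:exact}
Let the input be white, let $K=1$, and fix $r\ge M$ and $\rho>1$. Then
\begin{equation}
\frac{M-M^2/(4\rho)}{1+4M^2/\rho}\le\liminf_{N\to\infty}\cL^\star\le\limsup_{N\to\infty}\cL^\star\le M.
\end{equation}
In particular, both limits tend to $M$ as $\rho\to\infty$.
\end{theorem}
\begin{proof}
Diffusion LMS with Metropolis weights gives the upper bound, by Lemma~\ref{lem:bench}. For each $N$, consider any rule with worst-case loss at most $M$, and apply Lemma~\ref{lem:path} with $s=2\ln\rho$. Let $\delta$ be the smallest of the $2M$ gains $\alpha_m,\beta_m$, and let $n$ be a tap where it is attained. Put $\nu=n+\frac14$ if $\delta=\alpha_n$, and $\nu=n-\frac14$ otherwise. Choose the path with $N_\beta/N_\alpha=\rho^{-4\nu}(1+O(1/N))$.

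Here $T=O(1/N)$, so~\eqref{eq:exc} gives $H_m=(1+o(1))H_m^{\mathrm b}$. Below we omit factors $1+o(1)$, all of which are uniform over the rules considered. The bulk energy $F^{\mathrm b}(m)$ is proportional to $c_m(\rho^{2(\nu-m)}+\rho^{2(m-\nu)})$. This is at most $2\rho^{1/2}$ for $m=n$, and at least $\rho^{3/2}/(2M)$ for $m\ne n$. Hence $TF^{\mathrm b}(n)\le1+4M^2/\rho$.

For every tap, $G^{\mathrm b}_m/H^{\mathrm b}_m\ge\delta$. On tap $n$, the bulk with gain $\delta$ has $\rho$ times the energy of the other bulk. Write $H_n^{\mathrm b}=F^{\mathrm b}(n)\delta u$ with $u\ge1$. The variance formula for a two-point distribution gives
\[
G_n^{\mathrm b}=F^{\mathrm b}(n)\,\delta^2\big[u^2+\rho(u-1)^2\big].
\]
With $t=1-1/u$, it follows from~\eqref{eq:diag} that
\begin{align*}
\cL\,TF^{\mathrm b}(n)&\ge\frac{M-1}{u}+1+\rho t^2\\
&=M-(M-1)t+\rho t^2\ \ge\ M-\frac{M^2}{4\rho}.\qedhere
\end{align*}
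\end{proof}

\section{Extension to Correlated Input Data}\label{sec:colored}
A bounded loss for $\rho\le1$ does not require exact whiteness. Let $\bR_x(j)=\expec\,\bx(i)\bx^\top(i-j)$. Define $\gamma_0=\|\bR_x(0)-\bI\|$, $\gamma_j=\|\bR_x(j)\|$ for $j\ne0$, and $\gamma=\sum_{j\in\mathbb Z}\gamma_j$. We replace the numerator in~\eqref{eq:mid} by the geometric mean of $P_k(m)$ and $P_k(M-1)$:
\begin{equation}\label{eq:sqrt}
\bD_k=\sqrt{P_k(M-1)}\;\bP_k^{-1/2}.
\end{equation}
Inverse square-root gains are familiar from adaptive gradient methods~\cite{duchi}. The scalar factor is essential here, because it balances the contributions of different nodes.

\begin{theorem}[Weakly correlated inputs]
Let Assumption~\ref{as:data} hold with $\gamma<1$. If $\rho\le1$ and $\bA$ is doubly stochastic, then design~\eqref{eq:sqrt} has $\cL\le2(1+\gamma)^2/(1-\gamma)^4$.
\end{theorem}
\begin{proof}
Take $\bC_k=\bD_k$. Since $[\bR_k]_{mn}=\be_k^\top\bS^m\bR_x(n-m)\bS^n\be_k$,
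\[
\big|[\bR_k-\bP_k]_{mn}\big|\le\gamma_{n-m}\sqrt{P_k(m)P_k(n)}.
\]
Let $\bLam$ be diagonal with entries $\Lambda_n=\sum_k\sqrt{P_k(M-1)P_k(n)}$. Then $\bH=(\bI+\bE)\bLam$ and $\bG=F(M-1)(\bI+\bE')$, where the $(m,n)$ entries of $\bE$ and $\bE'$ have modulus at most $\gamma_{n-m}$. Both matrices thus have norm at most $\gamma$. For $\mathrm{Re}\,\lambda\ge0$,
\[
\lambda\bI+\bH=\big[\bI+\bE\bLam(\lambda\bI+\bLam)^{-1}\big](\lambda\bI+\bLam),
\]
and the bracket has an inverse of norm at most $1/(1-\gamma)$. So $\bH$ is stable. By Parseval's identity,
\[
\bY=\frac1\pi\int_{\mathbb R}\big[(\mathrm i\omega\bI+\bH)^{-1}\big]^*(\mathrm i\omega\bI+\bH)^{-1}d\omega .
\]
Taking norms and traces under the integral gives
\[
\|\bY\|\le\frac{1}{(1-\gamma)^2\min_n\Lambda_n},\qquad\tr\bY\le\frac{\tr\bLam^{-1}}{(1-\gamma)^2}.
\]
Since $P_k$ is nonincreasing, \eqref{eq:logconv} gives $\Lambda_n\ge F(\lceil(n+M-1)/2\rceil)$. Hence $\min_n\Lambda_n\ge F(M-1)$ and $\tr\bLam^{-1}\le2T$. Finally, $\tr(\bY\bG)\le(1+\gamma)F(M-1)\tr\bY$ and $\tr\bR^{-1}\ge\sum_m1/[\bR]_{mm}\ge T/(1+\gamma)$. Substitute these bounds in~\eqref{eq:loss}.
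\end{proof}

\section{Comparison with Existing Strategies}\label{sec:examples}
We return to white inputs and prove the first four rows of Table~\ref{tab}. Worst cases are now taken over all $N$ and all shifts with $\|\bS\|\le1$.

For $1\le n\le M-1$ and small $\delta>0$, let $\mathcal P_n$ be the path on $N=\lceil\delta^{1-2n}\rceil$ nodes whose first edge has weight $1-\delta$ and whose other edges have weight $\delta$. The shift is its weighted adjacency matrix, which has row sums at most one. As $\delta\to0$, both $P_1(m)$ and $P_2(m)$ tend to $1$. For $k\ge3$ and $m\ge1$ we have $P_k(m)\le P_k(1)\le2\delta^2$. For $k>M+1$ we have $\delta^{2m}\le P_k(m)\le(2\delta)^{2m}$. It follows that
\begin{equation}\label{eq:test}
F(m)\to\begin{cases}\infty,&m<n,\\2,&m\ge n,\end{cases}\qquad T\to\frac{M-n}2 .
\end{equation}
Let $\mathcal P_0$ be a single edge of weight one, which also satisfies~\eqref{eq:test}.

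\subsection{Graph-independent gains}
The following argument is the envelope argument of minimax universal coding~\cite{shtarkov}, applied to gains in place of probabilities.

\begin{theorem}[Best graph-independent gain]
Let the input be white, $\bA$ doubly stochastic, and $\bD_k=\diag\{d_m\}$ with positive $d_m$ independent of the node and the graph. The smallest worst-case loss over $\|\bS\|\le1$ is $\sum_{j=1}^M1/j$, attained by $d_m=1/(M-m)$. The worst-case loss of diffusion LMS is $M$.
\end{theorem}
\begin{proof}
Here~\eqref{eq:diag} reads $\cL=\sum_md_m/(T\min_md_mF(m))$. Since $F$ is nonincreasing, $TF(m)\ge M-m$, which proves the upper bound for $d_m=1/(M-m)$.

Conversely, let $L$ be the worst-case loss of any choice. Applying~\eqref{eq:test} on $\mathcal P_n$ gives $Ld_n\ge\sum_md_m/(M-n)$. Summing over $n$ yields $L\ge\sum_{j=1}^M1/j$. For $d_m=1$, the case $n=M-1$ gives $L\ge M$, which matches Lemma~\ref{lem:bench}.
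\end{proof}

\subsection{The PLMS preconditioner}

\begin{theorem}[Loss of PLMS]
Let the input be white.
\begin{enumerate}
\item For each fixed $\epsilon\ge0$, PLMS has worst-case loss at least $M-1$ over $\|\bS\|\le1$, even if the local step-sizes and $\bA$ are optimized for each graph.
\item Let $\epsilon=0$, with a common step-size and $a_{\ell k}=1/|\N_k|$. There is an unweighted graph with $M+4$ nodes, maximum degree $4$ and adjacency matrix $\bW$ such that, for $\bS=\bW/(1.1\lambda_{\max}(\bW))$,
\[
\cL\ge\frac{4\,(9/4)^{M-1}}{25M(M+4)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
After rescaling, every tuning gives $\bC_k=\theta_k(\epsilon\bI+\bP_k)^{-1}$ with $\theta_k>0$ and $\sum_k\theta_k=1$.

For $\epsilon>0$, take a single edge of weight $\delta$ and put $d_m=1/(\epsilon+\delta^{2m})$. Then $H_m=d_m\delta^{2m}$, $G_m/H_m\ge d_m/2$ and $T=\frac12\sum_m\delta^{-2m}$. As $\delta\to0$,
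\[
\cL\ge\frac{\sum_md_m}{d_{M-1}\sum_m\delta^{2m}}\to M-1+\frac{\epsilon}{1+\epsilon}.
\]
For $\epsilon=0$ we have $\bH=\bI$. With $T_k=\sum_m1/P_k(m)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:newton}
\cL=\frac{\sum_k\theta_k^2T_k}{T}\ge\frac1{T\sum_k1/T_k}.
\end{equation}
On $\mathcal P_{M-1}$ we have $T\to\frac12$ and $T_1,T_2\to M$, while $\sum_{k\ge3}1/T_k\le\sum_{k\ge3}P_k(M-1)\to0$. The right side of~\eqref{eq:newton} thus tends to $M$. This proves the first claim.

For the second, attach a path of $M$ new nodes to one node of the complete graph on four nodes. Then $\lambda_{\max}(\bW)\ge3$ and $\rho=1/1.1$. At most $2^{M-1}$ walks of length $M-1$ start at the free endpoint $k$, so $T_k\ge1/P_k(M-1)\ge(3/(2\rho))^{2M-2}$. The Perron entries are proportional to the neighborhood sizes, so $\theta_k=p_k\ge2/(5N)$. Finally, $F(m)\ge\rho^{2m}$ gives $T\le M\rho^{2-2M}$. Substitute these bounds in the equality in~\eqref{eq:newton}.
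\end{proof}

These examples are consistent with the gains reported in~\cite{hua}. If all $\bP_k$ coincide and $\theta_k=1/N$, then~\eqref{eq:newton} gives $\cL=1$. The loss of unregularized PLMS comes from heterogeneity. A node that barely excites a tap amplifies its own noise on that tap, and diffusion passes this noise to the whole network.

\section{Conclusion}
For symmetric shifts, white inputs and small step-sizes, we determined up to universal constants the best worst-case loss of local diagonal preconditioners with $M\le r\le N^{1/5}$. For shifts of norm at most one, PLMS can be improved by a factor of order $M$ in the worst case, and no choice of constant gains improves on the midpoint preconditioner by more than a factor of two. For large networks and large shift norms, local rules without advice are asymptotically no better in the worst case than diffusion LMS. Broadcasting the index of the weakest tap reduces the loss to at most three.

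We have not determined the best constant in $[1,2]$ for $\rho\le1$. Theorems~\ref{th:lower} and~\ref{th:exact} do not cover non-diagonal or data-dependent gains. Our analysis also lets the step-size vanish for each fixed graph, and does not quantify how small it must be on slowly mixing networks.

\end{document}
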